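\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathcal{S}^{d-1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}_0}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\s}{\bm{s}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\fl}{\hat f^{\ell_2}}
\newcommand{\DVs}{\Delta\mathbf{V}^*}
\newcommand{\DVn}{\Delta\mathbf{V}_n}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
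\newcommand{\eig}{\mathsf{eig}}
\newcommand{\dist}{\mathsf{dist}}

\title{A Short Proof of the Generalization Bound for\\ Overfitted Two-Layer Neural Tangent Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the generalization bound of Ju, Lin, and Shroff for the min $\ell_2$-norm interpolant of a two-layer ReLU neural tangent kernel (NTK) model. The hard part of that bound is to control the smallest eigenvalue of the Gram matrix at finite width. We do so by counting. Along half of a great circle, the activation pattern of the network has orthogonal increments, so few of its values can lie near a low-dimensional subspace. The argument needs no separation of the data, no areas of spherical caps, no kernel expansion, and no matrix concentration. It also strengthens the theorem: neither the error bound nor the required number of neurons depends on the input dimension.
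\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) model \citep{jacot} is a standard setting in which to ask why a network that fits its training data exactly can still predict well. For a two-layer ReLU network without bias, Theorem~1 of \citet{jls} bounds the test error of the min $\ell_2$-norm overfitting solution with $n$ samples and $p$ neurons in dimension $d$. The bound holds at finite $p$, allows arbitrary noise, and decreases as $p$ grows.

Most of the original proof goes into a lower bound on the smallest eigenvalue of the Gram matrix. For each training input, it finds a small spherical cap in weight space that is cut by the hyperplane of that input and by no other. It then pairs up the neurons in the two halves of the cap. Making this quantitative takes more than a dozen lemmas, many of them about beta functions. Because the caps are small, the proof needs more than $n^{2(d-1)}$ neurons.

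In this paper, we replace that part by a counting argument. Specifically, we move one \emph{input} along half of a random great circle. Each neuron switches exactly once on the way, so the activation pattern changes by mutually orthogonal steps. The patterns of the other inputs span at most $n-1$ dimensions, and such a subspace can closely follow only about $2n$ orthogonal steps. Thus, the pattern of a random input is unlikely to be near that span, and the eigenvalue bound follows.

This approach has two benefits. First, the whole proof is short and elementary. The only results that we quote are the Chernoff bound for a binomial variable and McDiarmid's inequality. Second, a great circle looks the same in every dimension. As a result, $d$ disappears from the theorem, and order $n^2\ln n$ neurons suffice at a fixed confidence level.

The closest later work bounds the same eigenvalue for inputs that are separated by an angle $\theta$. \citet{satpathi} expand the infinite-width kernel in a power series and apply Gershgorin's theorem to its tail. \citet{becchetti}, who also survey related results, combine this method with the matrix Chernoff inequality. For threshold features, their width requirement is of order $n/\theta$ up to logarithms. \citet{karhadkar} use spherical harmonics and assume $d\geq3$. Where they apply, these bounds are often sharper than the one we need. However, a proof along these lines has three stages: separating the data, bounding the infinite-width matrix, and passing to finite width. Further, these results do not cover the full range of the theorem. For $d=2$, random inputs have $\theta$ of order $n^{-2}$, so $n/\theta$ is of order $n^3$, whereas the theorem allows widths close to $n^2$. Our argument has none of the three stages and treats all $d\geq2$ at once.

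Several of our ingredients are known. Bounding a singular value through the distance from each row to the span of the others is standard in random matrix theory \citep{rudelson}. The passage from NTK features to activation patterns is a form of Schur's inequality for entrywise products, used for example by \citet{karhadkar}. Lemma~\ref{le.count} is the classical argument that bounds the Kolmogorov width of a family of step functions from below; see \citet{ohlberger} and \citet{greif}. The proof of Lemma~\ref{le.mean} follows \citet{rahimi}. The step from the eigenvalue bound to the test error condenses the ``pseudo ground-truth'' argument of \citet{jls}. To our knowledge, the new step is to apply the width argument on a random great circle, which turns it into a probability bound for the finite network.

\section{Problem Setup}\label{sec.setup}

We use the model of \citet{jls}. Let $d\geq2$, and let $\mu$ be the uniform distribution on the unit sphere $\sd$. The training inputs $\X=(\X_1,\dots,\X_n)$ are \emph{i.i.d.} with distribution $\mu$. Their labels are $y_i=f(\X_i)+\epsilon_i$, where $f$ is the ground-truth function and the noise $\eps\in\R^n$ is arbitrary. The initial weights $\V=(\vv_1,\dots,\vv_p)$ are \emph{i.i.d.} vectors in $\R^d$ with uniformly distributed directions, independent of $\X$.

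The \emph{activation pattern} $\s(\x)\in\{0,1\}^p$ and the feature vector $\h_{\x}\in\R^{1\times dp}$ of an input $\x\in\sd$ are
\[
s_j(\x):=\bm{1}_{\{\vv_j^T\x>0\}},\qquad
\h_{\x}:=\big[s_1(\x)\x^T\ \cdots\ s_p(\x)\x^T\big].
\]
Note that $\|\h_{\x}\|_2\leq\sqrt p$. Let $\Ht\in\R^{n\times dp}$ have rows $\h_{\X_1},\dots,\h_{\X_n}$. When $\Ht$ has full row-rank, the min $\ell_2$-norm overfitting solution predicts
\begin{equation}\label{eq.fl}
\fl(\x):=\h_{\x}\Ht^T(\Ht\Ht^T)^{-1}\bm{y}.
\end{equation}

We need only one geometric fact, which is immediate from rotational invariance: \emph{the projection of $\vv_j$ onto a fixed two-dimensional subspace is almost surely nonzero, and its direction is uniform.} For example, two half-circles whose midpoints are at angle $\theta$ overlap in an arc of length $\pi-\theta$. Projecting onto a plane that contains $\x,\z\in\sd$ thus gives
\begin{equation}\label{eq.kernel}
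\E\big[s_j(\x)s_j(\z)\big]=\frac{\pi-\arccos(\x^T\z)}{2\pi}.
\end{equation}

\section{Learnable Functions and Generalization Performance}

We first recall the ground-truth functions covered by the theorem. Norms of functions are taken with respect to $\mu$.

\begin{definition}[\citealp{jls}]
For $g:\sd\to\R$ with $\|g\|_1<\infty$, let
\[
f_g(\x):=\int_{\sd}\x^T\z\,\frac{\pi-\arccos(\x^T\z)}{2\pi}\,g(\z)\,d\mu(\z).
\]
A function that equals some $f_g$ almost everywhere is called \emph{learnable}.
\end{definition}

For $\delta\in(0,1)$ and $q\in[1,\infty)$, define
\[
J:=\frac{32n^2}{\delta},\qquad \alpha:=\frac12\Big(1-\frac1q\Big).
\]

\begin{theorem}\label{th.main}
Let $f=f_g$ almost everywhere, where $\|g\|_\infty<\infty$. Let $n\geq2$, $\delta\in(0,1)$, $q\geq1$, and $p\geq\frac12J\ln(n/\delta)$. Fix any $\x\in\sd$ with $f(\x)=f_g(\x)$. Outside an event whose probability over $(\V,\X)$ is at most\footnote{If $g=0$ almost everywhere, the exponentials are read as $0$.}
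\begin{equation}\label{eq.prob}
2\exp\Big(-\frac{\sqrt[q]{n}}{4\|g\|_\infty^2}\Big)+2\exp\Big(-\frac{\sqrt[q]{p}}{8n\|g\|_1^2}\Big)+2\delta,
\end{equation}
the matrix $\Ht$ has full row-rank and, simultaneously for all $\eps\in\R^n$,
\begin{equation}\label{eq.main}
|\fl(\x)-f(\x)|<\underbrace{n^{-\alpha}}_{\text{Term 1}}
+\underbrace{\big(1+\sqrt{Jn}\big)p^{-\alpha}}_{\text{Term 2}}
+\underbrace{\sqrt{Jn}\,\|\eps\|_2}_{\text{Term 3}}.
\end{equation}
\end{theorem}

Terms 1, 2, and 3 account for the finite sample, the finite width, and the noise, respectively. None of them involves $d$. The original statement follows by a choice of $\delta$.

\begin{corollary}[Theorem 1 of \citealp{jls}]\label{co.original}
Let $f=f_g$ almost everywhere, where $\|g\|_\infty<\infty$. Let $n\geq2$, $m\in\big[1,\frac{\ln n}{\ln(\pi/2)}\big]$, $d\leq n^4$, and $p\geq6J_m(n,d)\ln(4n^{1+1/m})$, where
\[
J_m(n,d):=2^{2d+5.5}d^{0.5d}n^{(2+\frac1m)(d-1)}.
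\]
For every $q\geq1$ and almost every $\x\in\sd$, the probability that $\Ht$ is rank-deficient or that some $\eps\in\R^n$ satisfies
\[
|\fl(\x)-f(\x)|\geq n^{-\alpha}+\big(1+\sqrt{J_m(n,d)n}\big)p^{-\alpha}+\sqrt{J_m(n,d)n}\,\|\eps\|_2
\]
is at most
\[
2e^2\bigg(\exp\Big(-\frac{\sqrt[q]{n}}{8\|g\|_\infty^2}\Big)+\exp\Big(-\frac{\sqrt[q]{p}}{8\|g\|_1^2}\Big)+\exp\Big(-\frac{\sqrt[q]{p}}{8n\|g\|_1^2}\Big)\bigg)+\frac{4}{\sqrt[m]{n}}.
\]
\end{corollary}

\begin{proof}
Take $\delta=n^{-1/m}$. Since $d\geq2$, we have $J=32n^{2+1/m}\leq J_m(n,d)$, and hence $p\geq\frac12J\ln(n/\delta)$. Thus Theorem~\ref{th.main} applies. Each term in Eqs.~\eqref{eq.prob} and~\eqref{eq.main} is at most its counterpart above.
\end{proof}

\begin{remark}
\citet{jls} write ``for all $\eps$'' inside the failure event. The event in Corollary~\ref{co.original} contains theirs, so either reading of that quantifier is covered. The condition $d\leq n^4$ and the upper limit on $m$ are not used.
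\end{remark}

\section{Proof Sketch of Theorem~\ref{th.main}}

In this section, we outline the argument. The complete proof is in Appendices~\ref{app.support}--\ref{app.main}. Its core is the following estimate.

\begin{proposition}\label{prop.eig}
If $n\geq2$, $\delta\in(0,1)$, and $p\geq\frac12J\ln(n/\delta)$, then
\[
\prob\Big\{\min\eig(\Ht\Ht^T)\geq\frac{p}{Jn}\Big\}\geq1-2\delta.
\]
\end{proposition}

To prove it, we show that each $\s(\X_i)$ is far from the span of the other patterns. Cut a random half-circle into $N$ equal arcs. The endpoint of each arc is uniform on $\sd$, so it can play the role of $\X_i$. About $p/N$ neurons switch on each arc, and no neuron switches twice. By orthogonality, only about $2n$ of the $N$ endpoints can have a pattern near the span. The probability that $\X_i$ has such a pattern is therefore at most about $2n/N$, and $N\approx2n^2/\delta$ allows a union bound over $i$.

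For the test error, we write the prediction as $\w^T\bm{y}$. Proposition~\ref{prop.eig} gives $\|\w\|_2\leq\sqrt{Jn}$, which yields Term~3. Terms~1 and~2 are the deviations of two sample means, one over the inputs and one over the neurons. A single identity, Eq.~\eqref{eq.identity}, combines the three.

\section{Conclusions}

In this paper, we proved the generalization bound of \citet{jls} in a form that is free of the input dimension. The main estimate rests on the fact that each neuron switches once along half of a great circle. We used the uniform distribution of the inputs to exchange a training input for a point on that circle. Finding families of curves that do the same for other input distributions, or for deeper networks, is a natural direction for future work.

\appendix

\section{Supporting Results}\label{app.support}

We quote two standard inequalities.
\begin{itemize}
\item \emph{Chernoff bound} \citep[Theorem~4.5]{mu}. If $B$ is binomial with mean $b$, then $\prob\{B\leq b/2\}\leq e^{-b/8}$.
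\item \emph{McDiarmid's inequality} \citep{mcdiarmid}. Let $F$ be a function of $k$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\prob\{F\geq\E F+u\}\leq\exp(-2u^2/(kc^2))$ for all $u>0$.
\end{itemize}

The first lemma says that a subspace cannot follow many orthogonal steps.

\begin{lemma}\label{le.count}
Let $\bm{u}_1,\dots,\bm{u}_L\in\R^p$ all lie within distance $r>0$ of a subspace $W$. If the differences $\bm{u}_{l+1}-\bm{u}_l$ are pairwise orthogonal and have squared norm at least $8r^2$, then $L\leq2\dim W+1$.
\end{lemma}

\begin{proof}
Each difference lies within distance $2r$ of $W$. The normalized differences $\bm{e}_1,\dots,\bm{e}_{L-1}$ are thus orthonormal vectors within distance $1/\sqrt2$ of $W$. If $\mathbf{P}$ is the orthogonal projection onto $W$, then
\[
\frac{L-1}{2}\leq\sum_{l=1}^{L-1}\|\mathbf{P}\bm{e}_l\|_2^2=\sum_{l=1}^{L-1}\bm{e}_l^T\mathbf{P}\bm{e}_l\leq\operatorname{tr}\mathbf{P}=\dim W.\qedhere
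\]
\end{proof}

The second lemma bounds the deviation of a sample mean.

\begin{lemma}\label{le.mean}
Let $Z_1,\dots,Z_k$ be i.i.d.\ random vectors with $\|Z_i\|_2\leq U$, and let $F:=\|\frac1k\sum_iZ_i-\E Z_1\|_2$. Then $\prob\{F\geq t\}\leq2\exp(-kt^2/(4U^2))$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume that $U>0$ and $\sigma:=t\sqrt k/U>1$, since otherwise the claim is trivial. By independence, $\E F\leq(\E F^2)^{1/2}\leq U/\sqrt k$. McDiarmid's inequality with $c=2U/k$ and $u=(\sigma-1)U/\sqrt k$ then gives
\[
\prob\{F\geq t\}\leq e^{-(\sigma-1)^2/2}=e^{1/2-\sigma^2/4-(\sigma-2)^2/4}\leq2e^{-\sigma^2/4}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop.eig} (the smallest eigenvalue)}\label{app.eig}

Let $r:=\sqrt{p/J}$ and $W_i:=\operatorname{span}\{\s(\X_k):k\neq i\}\subseteq\R^p$.

\medskip
\noindent\textbf{Step 1: reduce to distances.}
Suppose that $\dist(\s(\X_i),W_i)>r$ for every $i$. Given a unit vector $\bm{a}\in\R^n$, choose $i$ with $a_i^2\geq1/n$. Taking the inner product of each block of $\Ht^T\bm{a}$ with the unit vector $\X_i$, we get
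\[
\|\Ht^T\bm{a}\|_2^2=\sum_{j=1}^p\Big\|\sum_{k=1}^na_ks_j(\X_k)\X_k\Big\|_2^2
\geq\Big\|a_i\s(\X_i)+\sum_{k\neq i}a_k(\X_i^T\X_k)\s(\X_k)\Big\|_2^2
\geq a_i^2r^2\geq\frac{p}{Jn}.
\]
By the union bound, it thus suffices to fix $i$ and prove that
\[
\beta:=\prob\{\dist(\s(\X_i),W_i)\leq r\}\leq2\delta/n.
\]

\noindent\textbf{Step 2: replace $\X_i$ by points on a random half-circle.}
Let $\bm{b}_1,\bm{b}_2$ be the first two columns of a uniformly random $d\times d$ orthogonal matrix, independent of $(\V,\X)$. Define
\[
\z(\theta):=\bm{b}_1\cos\theta+\bm{b}_2\sin\theta,\qquad N:=\lfloor J/16\rfloor,\qquad \theta_t:=\pi t/N,\qquad \z_t:=\z(\theta_t)\quad(0\leq t\leq N).
\]
The map $\s(\cdot)$ and the subspace $W_i$ are determined by $\V$ and $(\X_k)_{k\neq i}$. Just like $\X_i$, each $\z_t$ is uniform on $\sd$ and independent of these variables. Hence,
\begin{equation}\label{eq.same}
\prob\{\dist(\s(\z_t),W_i)\leq r\}=\beta\quad\text{for every }t.
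\end{equation}

Now condition on $\bm{b}_1,\bm{b}_2$, and project the weights onto their span. By the geometric fact in Section~\ref{sec.setup}, the function $\theta\mapsto\vv_j^T\z(\theta)$ is a sinusoid with a uniform phase. Almost surely, it has exactly one zero $\tau_j$ in $[0,\pi]$, it changes sign there, and $\tau_j$ is none of the $\theta_t$. The $\tau_j$ are independent and uniform on $[0,\pi]$. Thus, for $1\leq t\leq N$, the count $B_t:=|\{j:\theta_{t-1}<\tau_j<\theta_t\}|$ is binomial with mean $p/N$. By the Chernoff bound and the assumption on $p$,
\begin{equation}\label{eq.thin}
\prob\Big\{B_t\leq\frac{p}{2N}\Big\}\leq e^{-p/(8N)}\leq e^{-2p/J}\leq\frac{\delta}{n}.
\end{equation}

\noindent\textbf{Step 3: count the points near $W_i$.}
Let $t_1<\dots<t_L$ be the indices $t\in\{1,\dots,N\}$ that satisfy both $\dist(\s(\z_t),W_i)\leq r$ and $B_t>p/(2N)$. By Eqs.~\eqref{eq.same} and~\eqref{eq.thin},
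\[
\E L\geq N(\beta-\delta/n).
\]
On the other hand, the $j$-th entry of $\s(\z_{t_{l+1}})-\s(\z_{t_l})$ is $\pm1$ if $\theta_{t_l}<\tau_j<\theta_{t_{l+1}}$, and is $0$ otherwise. These differences have disjoint supports, so they are orthogonal. The $l$-th one has squared norm at least $B_{t_{l+1}}>p/(2N)\geq8r^2$. Since $\dim W_i\leq n-1$, Lemma~\ref{le.count} gives $L\leq2n-1$ almost surely. Finally, $N\geq2n^2/\delta-1\geq n(2n-1)/\delta$, and so
\[
\beta\leq\frac{2n-1}{N}+\frac{\delta}{n}\leq\frac{2\delta}{n}.
\]
This is the bound required in Step 1.\qed

\section{Proof of Theorem~\ref{th.main}}\label{app.main}

Almost surely $f(\X_i)=f_g(\X_i)$ for all $i$, so we may take $f=f_g$. After changing $g$ on a null set, we may also assume that $|g|\leq\|g\|_\infty$ everywhere. Write $\X_0:=\x$ for the test input.

\medskip
\noindent\textbf{Step 1: average over the inputs.}
Define
\[
\DVs:=\frac1p\int_{\sd}g(\z)\h_{\z}^T\,d\mu(\z),\qquad
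\DVn:=\frac{1}{np}\sum_{i=1}^ng(\X_i)\h_{\X_i}^T.
\]
Given $\V$, the vectors $g(\X_i)\h_{\X_i}^T/\sqrt p$, $1\leq i\leq n$, are \emph{i.i.d.} They have mean $\sqrt p\,\DVs$ and norm at most $\|g\|_\infty$. Since $1-2\alpha=1/q$, Lemma~\ref{le.mean} gives
\begin{equation}\label{eq.inputs}
\prob\big\{\sqrt p\,\|\DVn-\DVs\|_2\geq n^{-\alpha}\big\}\leq2\exp\Big(-\frac{\sqrt[q]{n}}{4\|g\|_\infty^2}\Big).
\end{equation}

\noindent\textbf{Step 2: average over the neurons.}
For $0\leq i\leq n$, let $\xi_i:=\h_{\X_i}\DVs-f(\X_i)$, and let $\bm{\xi}:=[\xi_1\ \cdots\ \xi_n]^T$. We have
\[
\h_{\X_i}\DVs=\frac1p\sum_{j=1}^pK_{ij},\qquad\text{where }
K_{ij}:=\int_{\sd}\X_i^T\z\,s_j(\X_i)s_j(\z)g(\z)\,d\mu(\z).
\]
Given $\X$, the vectors $(K_{0j},\dots,K_{nj})$, $1\leq j\leq p$, are \emph{i.i.d.} Their norm is at most $\sqrt{n+1}\,\|g\|_1\leq\sqrt{2n}\,\|g\|_1$. By Eq.~\eqref{eq.kernel} and Fubini's theorem, their mean is $(f(\X_0),\dots,f(\X_n))$. Lemma~\ref{le.mean} gives
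\begin{equation}\label{eq.neurons}
\prob\big\{\|(\xi_0,\dots,\xi_n)\|_2\geq p^{-\alpha}\big\}\leq2\exp\Big(-\frac{\sqrt[q]{p}}{8n\|g\|_1^2}\Big).
\end{equation}

\noindent\textbf{Step 3: estimate the test error.}
Exclude the events in Eqs.~\eqref{eq.inputs} and~\eqref{eq.neurons}, as well as the event that the eigenvalue bound of Proposition~\ref{prop.eig} fails. None of them depends on $\eps$, and their total probability is at most the quantity in Eq.~\eqref{eq.prob}. In the remaining case $\Ht$ has full row-rank, and we can define
\[
\w:=(\Ht\Ht^T)^{-1}\Ht\h_{\x}^T,\qquad \bm{\rho}:=\h_{\x}^T-\Ht^T\w.
\]
The vectors $\Ht^T\w$ and $\bm{\rho}$ are the projections of $\h_{\x}^T$ onto the row-space of $\Ht$ and onto its orthogonal complement. Thus,
\[
\|\bm{\rho}\|_2\leq\sqrt p,\qquad
\|\w\|_2^2\leq\frac{\|\Ht^T\w\|_2^2}{\min\eig(\Ht\Ht^T)}\leq Jn.
\]
Further, $\bm{\rho}^T\DVn=0$ because $\DVn$ lies in the row-space. By Eq.~\eqref{eq.fl}, $\fl(\x)=\w^T\bm{y}$. Substituting $\bm{y}=\Ht\DVs-\bm{\xi}+\eps$ and $f(\x)=\h_{\x}\DVs-\xi_0$, we obtain
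\begin{equation}\label{eq.identity}
\fl(\x)-f(\x)=\bm{\rho}^T(\DVn-\DVs)+(\xi_0-\w^T\bm{\xi})+\w^T\eps.
\end{equation}
By the Cauchy--Schwarz inequality, the first summand is less than $n^{-\alpha}$ in absolute value, the second is less than $(1+\sqrt{Jn})p^{-\alpha}$, and the third is at most $\sqrt{Jn}\,\|\eps\|_2$. This proves Eq.~\eqref{eq.main} for all $\eps\in\R^n$.\qed

\end{document}
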